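\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Pt}{\hat{\mathcal P}}

\begin{document}
\title{Can Server Computation Replace Uplink Communication in Two-Stage Edge Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-stage edge learning system spends server computation on pre-training and uplink transmission on fine-tuning. This paper asks at what rate the first resource can be exchanged for the second. We consider a smooth non-convex target loss, samples of $s$ bits, and a target distribution within Wasserstein distance $W$ of the pre-training distribution. From the pre-trained model, stochastic gradient descent finds an $\epsilon$-stationary point in $T\propto W/\epsilon^2$ steps with batches of size $B\propto1/\epsilon^2$, so uploading the raw samples costs $O(sTB)$ bits. We prove that for large models this is nearly optimal. A server that evaluates at most $M$ sample gradients, where $TB\le M\le2^{cs}$, must receive $\Omega(sTB/\log M)$ bits. The bound covers every randomized interactive protocol, even when the devices know the whole task and have unlimited computing power. It therefore applies to gradient compression, data selection, synthetic data, and any mixture of them. We also show that $O(s(T+B))$ bits suffice when $M$ is of order $2^sT$. Server computation can thus reduce the uplink load from order $\epsilon^{-4}$ to order $\epsilon^{-2}$, but only if the amount of computation is exponential in the length of a sample.
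\end{abstract}

\section{Introduction}
Learning at the network edge joins a powerful server to devices that hold the relevant data but have weak radios. The devices can upload their data, as in centralized edge learning, or their gradients, as in federated edge learning (FEEL) \cite{McMahan}. Lyu \emph{et al.} \cite{Lyu} studied a two-stage system in which the server pre-trains on stored general data before the devices fine-tune. They measured the difference between the two tasks by a Wasserstein distance. They charged the server for each sample gradient and the devices for each uploaded bit, and balanced these costs for a fixed learning algorithm.

Two groups of methods aim to reduce the uplink cost. The first compresses gradients, by quantization \cite{QSGD} or random projection \cite{CORE,DeComFL}. Its guarantees on the total traffic grow with the model size unless further structure, such as a low effective Hessian rank, is assumed. The second shifts work to the server. The devices send selected samples \cite{Liu} or a small synthetic dataset \cite{Goetz,FedSynth,FedDM}, on which the server can train as long as it likes. This is attractive for large models, since the length of a sample does not depend on the model.

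Existing lower bounds do not limit the second group. The bounds of \cite{Carmon,Arjevani} for non-convex optimization count gradient evaluations, so they say nothing once the server can afford that many. They also do not allow an informed helper to choose the samples. The communication bounds of \cite{Huang} concern prescribed classes of compressors.

This leaves a basic question about the two resources in \cite{Lyu}. \emph{If the algorithm is free, how many uplink bits can be saved by computing more at the server?} We answer it under the learning assumptions of \cite{Lyu}. Our results are as follows.
\begin{itemize}
\item First, we prove a converse for all protocols (Theorem~\ref{thm:main}). For large models, a server with a budget of $M\le2^{cs}$ evaluations saves at most a factor $O(\log M)$ over the upload of raw samples. This is the main result. To our knowledge, it is the first $\epsilon^{-4}$ lower bound on the uplink that permits both repeated use of samples and arbitrary messages from the devices.
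\item Next, we show that the restriction on $M$ is needed (Theorem~\ref{thm:up}). With exponential computation, the product $sTB$ is replaced by the sum $s(T+B)$. The obstacle in the converse is therefore computational.
\end{itemize}

The closest earlier ideas come from privacy and adaptive data analysis. There, multiplicative weights answers many queries in exponential time \cite{HR,Ullman}, and our second protocol adapts that method. Efficient mechanisms are defeated by tracing the samples they use \cite{DNRRV,HU,SU}, and we borrow the idea of tracing samples and then making them useless. In \cite{HU,SU} the tracing is done by an interactive attacker. Here it must be done by one fixed differentiable loss, which the server can probe, and whose gradients expose the tracing mechanism. We also use a chain function in the style of \cite{Carmon}, noise confined to the front of the chain \cite{Arjevani}, random embeddings with flat regions \cite{WS}, and the path structure of Nesterov's hard quadratic \cite{Nesterov}.

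Section II describes the system. Section III proves the converse, Section IV gives the two protocols, and Section V concludes.

\section{System Model}
\subsection{Pre-training and Fine-tuning}
A data sample is a string $d\in\{0,1\}^s$, and $\dist$ is a metric on these strings. A model $w\in\R^q$ has a sample-wise loss $l(w,d)$ that is continuously differentiable in $w$. The stored data of the server have distribution $\mathcal P$. All devices share the target distribution $\Pt$. The expected losses are
\[
L(w)=\E_{d\sim\mathcal P}\,l(w,d),\qquad \hat L(w)=\E_{d\sim\Pt}\,l(w,d).
\]
To favor the server, we let pre-training be perfect and free. The server knows $\mathcal P$ and is given a global minimizer $w^{\rm pre}$ of $L$. Its task is to output an \emph{$\epsilon$-stationary} model, that is, a model $w$ with $\|\nabla\hat L(w)\|\le\epsilon$.

\subsection{Communication and Computation Model}
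The server accesses the loss by \emph{evaluations}. In one evaluation it chooses any $w\in\R^q$ and any $d\in\{0,1\}^s$, and obtains $l(w,d)$ and $\nabla_wl(w,d)$ exactly. The sample may be stored, uploaded, or invented, and it may be used any number of times. All other server operations are free.

The devices know $l$ and $\Pt$, may cooperate, and have unlimited computing power. The downlink and shared randomness are free, and the number of rounds is unrestricted. The uplink carries self-delimiting binary messages.

An \emph{$(M,b)$-protocol} uses at most $M$ server evaluations and at most $b$ uplink bits in total. On every task satisfying the assumptions of Section III-A, it must succeed with probability at least $2/3$. It may depend on $\epsilon$, on the metric, and on the constants in those assumptions. We write $b^*(M)$ for the least $b$ for which such a protocol exists for every metric.

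\subsection{Delay and Energy Consumption}
These two budgets determine physical costs in the model of \cite{Lyu}. If one evaluation takes at least $t_0$ seconds at the highest clock frequency, a deadline $\tau_0$ forces $M\le\tau_0/t_0$. On a link with channel power gain $g$ and noise density $N_0$, the Shannon rate formula charges at least $(N_0\ln2)/g$ joules per bit. With $g$ the best gain in the system, the worst-case uplink energy is thus at least
\begin{equation}\label{eq:energy}
\frac{N_0\ln2}{g}\;b^*(\lfloor\tau_0/t_0\rfloor).
\end{equation}

\section{Converse Analysis}
\subsection{Assumptions and Definitions}
We adopt the four assumptions of \cite{Lyu}, with common constants for the two stages.

{\bf Assumption 1} (Bounded loss): $\hat L$ is bounded below.

{\bf Assumption 2} (Smoothness): $\nabla L$ and $\nabla\hat L$ are $\rho$-Lipschitz.

{\bf Assumption 3} (Variance): For every $w$, we have $\E\|\nabla l(w,d)-\E\nabla l(w,d)\|^2\le\alpha^2$ under both $\mathcal P$ and $\Pt$.

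{\bf Assumption 4} (Continuity in the data): For all $w,d,d'$, we have $|l(w,d)-l(w,d')|\le\tilde\rho\,\dist(d,d')$.

In addition, the Wasserstein distance between $\mathcal P$ and $\Pt$ is at most $W$. This means that some coupling of them has $\E\,\dist(d,d')\le W$. Then $|L-\hat L|\le\tilde\rho W$ everywhere, and hence
\begin{equation}\label{eq:gap}
\hat L(w^{\rm pre})-\inf\hat L\le2\tilde\rho W.
\end{equation}

{\bf Definition 1} (Normalized shift and noise):
\[
T=\rho\tilde\rho W/\epsilon^2,\qquad B=\alpha^2/\epsilon^2.
\]

Throughout this section, $M$ is an integer and
\begin{equation}\label{eq:regime}
T,B\ge C,\quad M\ge TB,\quad s\ge C\ln M,\quad q\ge(sM)^C,
\end{equation}
where $C$ is a sufficiently large absolute constant, chosen after all the others. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Construction of Hard Tasks}
The target loss will hide $H$ directions that have to be found in order. A sample shows the next direction only with private noise of norm $A$, so about $A^2$ samples must be averaged at each step.

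To prevent reuse, every vector that a sample shows carries a faint mark. The mark names the samples that were used to reach the queried model, and a sample is silent at models that bear its name. The loss reads each mark along a path that is longer than the budget $M$. Subtracting the vectors exposed by this reading only moves the mark along the path.

Let $H\ge1$ be an integer and let $A\ge1$, with $HA^2\le M$. Both are fixed in Step 4. Put
\begin{gather*}
a=\frac{A^2}{1600},\qquad k=\Big\lfloor\frac{aH}{6\ln M}\Big\rfloor,\qquad\theta=M^{-8},\\
n=M^{C_1},\qquad m=\lfloor q/H\rfloor,
\end{gather*}
where $C_1\ge6$ is a large absolute integer. Note that $k+1\le M$. The target will consist of $n$ samples, indexed by $z\in[n]=\{1,\dots,n\}$. Fix a non-decreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

\subsubsection{The chain}
Write $w=(w_1,\dots,w_H)$ with blocks $w_i\in\R^m$. Leftover coordinates are unused. Define $x=x(w)$ and a regularizer by
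\[
x_i=\frac{w_i}{\sqrt{1+\|w_i\|^2}},\qquad R(w)=\frac12\sum_{i=1}^H(\|w_i\|-1)_+^2.
\]
The function $R$ is convex, its gradient is $1$-Lipschitz, and $R(0)=0$. For $y\in\R^H$, with the convention $y_0=1$, let
\[
G(y)=-\sum_{i=1}^H\chi(4y_{i-1})(2+\tanh y_i)\in[-3H,0].
\]
For $y',y''\in\R^H$, let $\kappa_i=\prod_{j\ge i}(1-\chi(8y'_j))$ and
\[
\Gamma(y',y'')=G\big(((1-\kappa_i)y'_i+\kappa_iy''_i)_{i=1}^H\big).
\]
Then $\Gamma(y,y)=G(y)$. The definitions also give the following locality property for $0\le j\le H$.

{\bf (L)} On the set where $y'_i,y''_i<1/8$ for all $i>j$, the function $\Gamma$ depends only on $y'_i,y''_i$ for $i\le j$ and, if $j<H$, on $y''_{j+1}$.

\subsubsection{Keys and detectors}
We work in an auxiliary Euclidean space. Its orthonormal basis is divided into $H$ blocks. Block $i$ contains a vector $u_i$, vectors $\xi_{i,z}$ for $z\in[n]$, and the vectors $\eta$ introduced next.

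For every $i$, every $z\in[n]$, and every $X\subseteq[n]\setminus\{z\}$ with $|X|\le k$, there are two \emph{keys} of index $(i,z,X)$. Each key $f$ has its own basis vectors $\eta_f^0,\dots,\eta_f^{M+1}$ in block $i$. The two keys are
\begin{align*}
f&=u_i+\eta_f^0/M&&\text{(clean key)},\\
f&=u_i+A\xi_{i,z}+\eta_f^0/M&&\text{(noisy key)}.
\end{align*}
The \emph{detectors} of $f$ are the vectors
\[
g_{f,r}=\eta_f^{r-1}-\eta_f^r,\qquad1\le r\le M+1.
\]
The \emph{label} of $f$ and of its detectors is $X\cup\{z\}$. There are at most $4^n$ basis vectors. The number of keys, detectors, and vectors $u_i$ is also at most $4^n$.

Let $J$ be the random linear map that sends each basis vector of block $i$ to an independent $\mathcal N(0,I_m/m)$ vector in the $i$-th block of $\R^{Hm}$. We call $\ip{Jg}{x}$ the \emph{reading} of a vector $g$.

Let $\mathcal G$ be the event that $|\ip{Je}{Je'}-\ip{e}{e'}|\le n^{-3}$ for all basis vectors $e,e'$. By Bernstein's inequality, $\mathcal G$ fails with probability at most $2\cdot16^n\exp(-\Omega(m/n^6))\le1/4$. On $\mathcal G$, Gershgorin's theorem gives
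\begin{equation}\label{eq:sparse}
\sum_{e\in I}\ip{Je}{x}^2\le2\|x\|^2
\end{equation}
for all $x\in\R^{Hm}$ and all sets $I$ of at most $n^3$ basis vectors.

\subsubsection{Sample-wise functions}
The \emph{score} of sample $z$ is
\[
\sigma_z(x)=\sum_g\chi(|\ip{Jg}{x}|/\theta),
\]
where the sum is over the detectors whose label contains $z$. We turn the scores into sets by using $k+1$ thresholds. For $\nu=1,\dots,k+1$, let
\begin{gather*}
X_\nu=\{z:(k+2)\sigma_z>\nu\},\\
\omega_\nu=\prod_z\chi(4|(k+2)\sigma_z-\nu|),\quad
\lambda_\nu=\omega_\nu\prod_{\nu'<\nu}(1-\omega_{\nu'}).
\end{gather*}
The weights $\lambda_\nu$ are non-negative and sum to $1-\prod_\nu(1-\omega_\nu)$. A non-zero score makes $\omega_\nu<1$ for at most one $\nu$, and a zero score does so for none. Therefore
\begin{equation}\label{eq:unity}
\sum_\nu\lambda_\nu=1\quad\text{if at most $k$ scores are non-zero.}
\end{equation}

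From now on, $y_i$ is the reading of $u_i$. Given $z$ and $X$, let $y'_i$ and $y''_i$ be the readings of the clean and noisy keys of index $(i,z,X)$. Define
\[
e_{z,X}(x)=\begin{cases}
0,&|X|>k,\\
-G(y),&|X|\le k,\ z\in X,\\
\Gamma(y',y'')-G(y),&|X|\le k,\ z\notin X,
\end{cases}
\]
and
\begin{equation}\label{eq:h}
h_z(x)=G(y)+\sum_{\nu=1}^{k+1}\lambda_\nu(x)\,e_{z,X_\nu(x)}(x).
\end{equation}
Near any point, either $X_\nu$ is constant or $\lambda_\nu$ vanishes identically. Hence $h_z$ is $C^\infty$. It is a convex combination of $0$ and values of $G$, so $|h_z|\le3H$.

The next lemma shows that the marks almost disappear when the samples are averaged.

\begin{lemma}\label{lem:reg}
Let $F_z(w)=R(w)+h_z(x(w))$ and $\bar F=\frac1n\sum_zF_z$. There are absolute constants $0<c_0\le1\le C_0$ such that the following statements hold on $\mathcal G$.
\begin{enumerate}
\item $\nabla\bar F$ is $C_0$-Lipschitz.
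\item $\frac1n\sum_z\|\nabla F_z-\nabla\bar F\|^2\le C_0A^2$ everywhere.
\item $\|\nabla\bar F(w)\|\ge c_0$ whenever $y_H<1/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\subsubsection{Data and scaling}
Let $\dist$ be $W/s$ times the Hamming distance. By Hoeffding's inequality, a Hamming ball of radius $s/4$ holds at most a fraction $e^{-s/8}$ of all strings. Greedy selection therefore gives a code $\mathcal C$ with $|\mathcal C|\ge2^{s/6}$ and pairwise distances above $W/4$.

Let $\mathcal P$ be the point mass at a fixed codeword $d_0$. Choose distinct $d_1,\dots,d_n\in\mathcal C\setminus\{d_0\}$ uniformly at random, independently of $J$, and let $\Pt$ be uniform on them. The data space has diameter $W$, so the Wasserstein distance is at most $W$. Set
\[
\epsilon_1=\frac{2\epsilon}{c_0},\qquad\Lambda=\frac{C_0\epsilon_1}{\rho},\qquad c_1=\frac{c_0^2}{96C_0},
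\]
and take $H=\lfloor c_1T\rfloor$ and $A^2=c_1B$. With $t_z(d)=(1-8\,\dist(d,d_z)/W)_+$, define the loss by
\begin{equation}\label{eq:loss}
l(\Lambda w,d)=\epsilon_1\Lambda\Big[R(w)+\sum_zt_z(d)\,h_z(x(w))\Big].
\end{equation}

We check the assumptions on $\mathcal G$. The source loss is a rescaled copy of $R$ with zero variance, and we take $w^{\rm pre}=0$. The target loss satisfies $\hat L(\Lambda w)=\epsilon_1\Lambda\bar F(w)$ and is bounded below. By Lemma~\ref{lem:reg}, its gradient is $\rho$-Lipschitz and its gradient variance is at most $\epsilon_1^2C_0A^2\le\alpha^2$.

Each $t_z$ is $(8/W)$-Lipschitz, and their supports are disjoint. If $d$ and $d'$ lie in the supports of $t_z$ and $t_{z'}$ with $z\ne z'$, the triangle inequality gives $t_z(d)+t_{z'}(d')\le8\,\dist(d,d')/W$. So $l$ is Lipschitz in the data with constant $24H\epsilon_1\Lambda/W\le\tilde\rho$. Thus Assumptions 1--4 hold. Finally,
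\begin{equation}\label{eq:nonstat}
y_H<1/2\quad\Longrightarrow\quad\|\nabla\hat L(\Lambda w)\|\ge2\epsilon.
\end{equation}

\subsection{Lower Bound on the Uplink Load}
First, we bound what can be achieved by recombining a few samples.

{\bf Definition 2} (Rank): Let $\mathcal F$ be a family of subsets of $[n]$. Every set has \emph{rank at least $0$}. For $i\ge1$, an element $z\in X$ is an \emph{$i$-witness} of $X$ if some $X'\in\mathcal F$ of rank at least $i-1$ satisfies $X'\subseteq X\setminus\{z\}$. The set $X$ has \emph{rank at least $i$} if it has at least $a$ such witnesses.

By induction, rank at least $i$ implies rank at least $i-1$. The property also passes to supersets.

\begin{lemma}\label{lem:rank}
Suppose that $|\mathcal F|\le M^3$ and that all members of $\mathcal F$ lie in one set $S$ with $|S|\le k$. Then no member of $\mathcal F$ has rank at least $H$.
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

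Next, we consider a server that receives no messages. To complete $i$ links of the chain, it must produce a set of rank at least $i$. It must therefore guess more than $k$ target samples.

\begin{lemma}\label{lem:alone}
Run any deterministic algorithm with at most $M$ evaluations and no uplink on the random task \eqref{eq:loss}. The probability that $\mathcal G$ holds and the output is $\epsilon$-stationary is at most $2^{1-s(k+1)/12}$.
\end{lemma}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

Finally, a union bound over the messages gives the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, under \eqref{eq:regime},
\begin{equation}\label{eq:main}
b^*(M)\ge c\,\frac{sTB}{\ln M}=c\,\frac{s\,\rho\tilde\rho W\alpha^2}{\epsilon^4\ln M}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Run an $(M,b)$-protocol on the random task. The task is admissible on $\mathcal G$. So with probability at least $\frac34\cdot\frac23=\frac12$, the event $\mathcal G$ holds and the protocol succeeds.

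Now fix the random seeds and a binary string of length at most $b$. Feed this string to the server in place of the uplink. If the server exhausts the string prematurely or tries to exceed $M$ evaluations, let it output $0$. This defines an algorithm to which Lemma~\ref{lem:alone} applies. The real run coincides with one of these fewer than $2^{b+1}$ algorithms. Hence
\[
\tfrac12\le2^{b+2-s(k+1)/12}.
\]
Since $s$ is large, $b\ge s(k+1)/24$. The claim follows from $k+1\ge aH/(6\ln M)$ and $aH=\Omega(TB)$.
\end{IEEEproof}

\begin{remark}
We note the reach and the limits of Theorem~\ref{thm:main}.
\begin{itemize}
\item {\bf The content of the messages is arbitrary.} They may describe gradients, selected samples, sample weights, synthetic data, or a training schedule. The bound also holds for $M<TB$, with $\lceil TB\rceil$ in place of $M$ in \eqref{eq:regime} and \eqref{eq:main}, because $b^*$ is non-increasing.
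\item {\bf The theorem concerns large models.} Some condition on $q$ is unavoidable, since the devices could upload a trained model. Our condition is polynomial in $s$ and $M$. It does not cover budgets $M$ that exceed the model size.
\item {\bf Only the expected losses are $\rho$-smooth.} This is Assumption 2 as used in \cite{Lyu}. The individual losses in \eqref{eq:loss} have Lipschitz gradients, but our bound on their constants is $\rho M^{O(1)}$.
\end{itemize}
\end{remark}

\section{Joint Communication and Computation Design}
\subsection{Two Protocols}
The first protocol is centralized edge learning. The devices upload independent samples, and the server runs mini-batch stochastic gradient descent from $w^{\rm pre}$.

The second is Algorithm~\ref{alg}. The server maintains a distribution $p$ on all $2^s$ strings and uses it to predict the target gradient. The devices correct wrong predictions one bit at a time. As in \cite{HR,Ullman}, the distribution is kept from one query to the next, so that a single entropy budget pays for all corrections. Let $V=\alpha^2+4\rho\tilde\rho W$.

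\begin{algorithm}[h]
\caption{Fine-tuning with an exhaustive server}\label{alg}
\begin{algorithmic}[1]
\State Set $w=w^{\rm pre}$, and let $p$ be uniform on $\{0,1\}^s$.
\State Broadcast $w$. A device computes $\mu=\nabla\hat L(w)$ and reports whether $\|\mu\|\le\epsilon$. If so, output $w$.
\State Evaluate $\phi(d)=\nabla l(w,d)$ for every $d$.
\State Reweight $p$ by $\exp(-\zeta\|\phi\|^2)$ and normalize, using the least $\zeta\ge0$ that gives $\E_p\|\phi\|^2\le2V$.
\State Broadcast $\hat\mu=\E_p\phi$. The device reports whether $\|\mu-\hat\mu\|\le\epsilon/2$. If so, set $w\leftarrow w-\hat\mu/\rho$ and go to line 2.
\State Draw a shared $\gamma\sim\mathcal N(0,I_q)$. The device sends the sign $\varsigma$ of $\ip{\gamma}{\mu-\hat\mu}$.
\State Put $\psi(d)=\varsigma\epsilon\ip{\gamma}{\phi(d)}/(8V)$. Reweight $p$ by $1+\psi+\psi^2/2$, normalize, and go to line 4.
\end{algorithmic}
\end{algorithm}

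\subsection{Performance}
\begin{theorem}\label{thm:up}
Let $T,B\ge1$. For every model size $q$, there are $(M,b)$-protocols with
\begin{enumerate}
\item $M=O(TB)$ and $b=O(sTB)$;
\item $M=O(2^sT)$ and $b=O(s(T+B))$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{remark}
For large models, the two theorems give the following picture.
\begin{itemize}
\item {\bf Raw upload is nearly optimal over an exponentially wide range of budgets.} From $M$ of order $TB$ up to $M=e^{s/C}$, no protocol improves on it by more than a factor $O(\ln M)$. In particular, the energy bound \eqref{eq:energy} decays no faster than the inverse logarithm of the deadline in this range.
\item {\bf Beyond this range the load drops quadratically.} For example, fix $\rho,\tilde\rho,\alpha,W$, let $\epsilon\to0$, and take $s=\lceil\ln^2(1/\epsilon)\rceil$. Every budget $M\le e^{s/C}$ requires $\Omega(\epsilon^{-4})$ bits. A budget of order $2^s\epsilon^{-2}$ needs only $O(\epsilon^{-2}\ln^2(1/\epsilon))$ bits. The constants here depend on the fixed parameters.
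\end{itemize}
\end{remark}

\section{Conclusion}
We studied the exchange between server computation and uplink communication in two-stage edge learning. For large models and worst-case tasks, uploading raw samples is optimal up to the logarithm of the server's budget, until that budget becomes exponential in the length of a sample. An exhaustive server needs quadratically fewer bits. It remains open whether the factor $\ln M$ can be removed, whether the required model size can be made polylogarithmic in $M$, and whether a similar gap exists when every sample-wise loss is $\rho$-smooth.

\appendix
\subsection{Proof of Lemma \ref{lem:reg}}
Here $\poly$ denotes a quantity bounded by a power of $M$ whose exponent does not depend on $C_1$. We work on $\mathcal G$. Recall that $\|x_i\|<1$ for every $i$.

\emph{1) The unmarked function.} Let $F(w)=R(w)+G(y)$. We have
\begin{align*}
-\partial_iG={}&\chi(4y_{i-1})\,\mathrm{sech}^2y_i\\
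&+4\chi'(4y_i)(2+\tanh y_{i+1}),
\end{align*}
where the last term is absent for $i=H$. These derivatives are bounded, and the Hessian of $G$ is tridiagonal with bounded entries. Each $y_i$ depends only on $w_i$, with bounded first and second derivatives. So $\nabla F$ is $O(1)$-Lipschitz.

Suppose that $y_H<1/2$, and let $i$ be the first index with $y_i<1/2$. Put $U=Ju_i$, so that $0.9\le\|U\|\le1.1$. Since $y_{i-1}\ge1/2$, the number $\beta=-\partial_iG$ lies between two positive absolute constants. Write $w_i=r\hat w$ with $r\ge0$ and $\|\hat w\|=1$, and let $U_\perp$ be the part of $U$ orthogonal to $\hat w$. Then
\[
\nabla_{w_i}F=\Big[(r-1)_+-\frac{\beta\ip{U}{\hat w}}{(1+r^2)^{3/2}}\Big]\hat w-\frac{\beta U_\perp}{\sqrt{1+r^2}}.
\]
If $r$ exceeds a suitable absolute constant $r_0$, the bracket is at least $1$. Let $r\le r_0$. If $r\le1$ or $\ip{U}{\hat w}\le0$, the norm is at least $0.9\beta(1+r_0^2)^{-3/2}$. Otherwise $0<\ip{U}{\hat w}=y_i/\|x_i\|<1/\sqrt2$, which gives $\|U_\perp\|>1/2$. In all cases $\|\nabla F\|\ge2c_0$ for an absolute constant $c_0\in(0,1]$.

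\emph{2) The weights.} By \eqref{eq:sparse}, at most $8H/\theta^2$ basis vectors have a reading of magnitude at least $\theta/2$. So near any point, at most $16H/\theta^2$ detectors contribute to the scores. Each label has at most $k+1$ elements. Locally, therefore, only $\poly$ many scores are non-zero, and each is a sum of $\poly$ many terms. It follows that the gradient and the Hessian of each $\lambda_\nu$ have norm at most $\poly$.

\emph{3) Averaging.} Fix $X$ with $|X|\le k$. For $z\notin X$, the vector $(y'-y,y''-y)\in\R^{2H}$ is a linear function $P_zx$ of $x$. The maps $P_z$ use disjoint sets of basis vectors, at most $3Hn$ in total. By \eqref{eq:sparse},
\begin{equation}\label{eq:P}
\sum_{z\notin X}\|P_zv\|^2\le\poly\cdot\|v\|^2\quad\text{for all }v\in\R^{Hm}.
\end{equation}
We can write $e_{z,X}(x)=\Phi(y,P_zx)$, where $\Phi$ does not depend on $z$ and $\Phi(y,0)=0$. On the segment from $(y,0)$ to $(y,P_zx)$, the derivatives of $\Phi$ up to order three are bounded by $\poly$.

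Differentiate $e_{z,X}$ at most twice along a unit vector $v$. A term in which only the first argument of $\Phi$ is differentiated vanishes when $P_zx=0$. Every other term contains a factor $P_zv$. Hence
\[
|e_{z,X}|+|\partial_ve_{z,X}|+|\partial_v^2e_{z,X}|\le\poly\cdot(\|P_zx\|+\|P_zv\|).
\]
For the at most $k$ indices $z\in X$, the left side is at most $\poly$. By \eqref{eq:P} and the Cauchy--Schwarz inequality, the value, gradient, and Hessian of $\frac1n\sum_ze_{z,X}$ have norm at most $\poly/\sqrt n$.

The sets $X_\nu$ and weights $\lambda_\nu$ in \eqref{eq:h} are the same for all $z$. Using part 2), we conclude that the gradient and Hessian of $\bar F-F$ have norm at most $\poly/\sqrt n$. This is below $c_0$ when $C_1$ is large. The first and third statements now follow from part 1).

\emph{4) Variance.} Again fix $X$ with $|X|\le k$, and let $z\notin X$. Write $\nabla_2$ for the gradient in the second argument. Up to an error of norm $\poly\cdot\|P_zx\|$, the gradient $\nabla e_{z,X}$ equals
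\[
P_z^{\rm T}\nabla_2\Phi(y,0)=A\sum_i\kappa_i\,\partial_iG(y)\,J\xi_{i,z}+O(H/M).
\]
Here $\kappa_i$ is evaluated at $y'=y$, and the last term collects the vectors $J\eta_f^0/M$.

If $\kappa_i\,\partial_iG(y)\ne0$, then $y_j<1/4$ for all $j\ge i$, and $y_{i-1}>1/4$. At most one $i$ has this property, so the displayed vector has norm $O(A)$.

Now differentiate \eqref{eq:h}. Since $\sum_\nu\lambda_\nu\le1$, these main terms contribute norm $O(A)$. For each $\nu$, the remaining terms, including those containing $\nabla\lambda_\nu$, have norm at most $\poly\cdot(\|P_zx\|+\mathbf 1\{z\in X_\nu\})$. Here $P_z$ belongs to $X_\nu$ and is taken as zero for $z\in X_\nu$. Sets with $|X_\nu|>k$ contribute nothing. By \eqref{eq:P},
\[
\frac1n\sum_z\|\nabla F_z-\nabla F\|^2\le O(A^2)+\frac{\poly}{n}=O(A^2).
\]
The variance is at most the left side, which proves the second statement.

\subsection{Proof of Lemma \ref{lem:rank}}
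Suppose that some $X^{(H)}\in\mathcal F$ has rank at least $H$. Then $k\ge a$. For each $i\in[H]$ and each $X\in\mathcal F$ of rank at least $i$, consider the set of $i$-witnesses of $X$. There are at most $M^4$ such sets, and each contains at least $a$ elements of $S$.

Draw $\lfloor4(k/a)\ln M\rfloor+1$ independent uniform elements of $S$. They miss a given witness set with probability less than $M^{-4}$. Hence some set $Q$ meets every witness set and has
\[
|Q|\le5(k/a)\ln M<H.
\]

For $i=H,\dots,1$, choose an $i$-witness $z_i\in Q$ of $X^{(i)}$. Then choose $X^{(i-1)}\in\mathcal F$ of rank at least $i-1$ inside $X^{(i)}\setminus\{z_i\}$. The elements $z_H,\dots,z_1$ are distinct and lie in $Q$, which is a contradiction.

\subsection{Proof of Lemma \ref{lem:alone}}
We may assume that there are exactly $M$ evaluations. We treat the output as step $M+1$, at which no data sample is chosen. An evaluation at $d$ \emph{visits} a codeword if the codeword is at distance less than $W/8$ from $d$. It \emph{touches} $z$ if it visits $d_z$, and in that case we tell the algorithm the index $z$. By \eqref{eq:loss}, the answer is then determined by $h_z(x)$ and $\nabla h_z(x)$. If nothing is touched, the answer is determined by the known function $R$.

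\emph{1) A simulated run.} We maintain a set of \emph{disclosed} keys and detectors, initially empty. The simulator knows $J$ only on their span $\mathcal V$. It aborts if a $(k+1)$-th distinct sample is touched. Otherwise it handles the point $x$ of step $t$ as follows.
\begin{enumerate}
\item[(a)] Compute the orthogonal projection $v$ of $J^{\rm T}x$ onto the current $\mathcal V$. Let $j$ be the largest $i$ with $\ip{u_i}{v}>1/16$, or $0$ if there is none.
\item[(b)] Disclose $g_{f,r}$ for every disclosed key $f$ and every $r\le t$. Form $\sigma_z$, $X_\nu$, and $\lambda_\nu$ from the disclosed detectors alone. Record the sets $X_\nu$.
\item[(c)] If a sample $z$ is touched, then for each $\nu$ with $z\notin X_\nu$, disclose both keys of index $(i,z,X_\nu)$ for all $i\le j$. If $j<H$, also disclose the noisy key of index $(j+1,z,X_\nu)$. In place of $h_z$, use the value and gradient of
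\begin{equation}\label{eq:sim}
\sum_{\nu:\,z\notin X_\nu}\lambda_\nu\,\Gamma(y',y'').
\end{equation}
The sets $X_\nu$ are held fixed here, and the readings of all keys other than those just listed are replaced by zero.
\end{enumerate}
By induction, the recorded sets and the labels of disclosed vectors contain only touched samples. Thus $|X_\nu|\le k$, and the keys in (c) exist. At most $2M^3$ keys are disclosed, so $\mathcal V$ involves fewer than $n^3$ basis vectors. Let $\mathcal F$ be the family of all recorded sets. Then $|\mathcal F|\le M^3$.

\emph{2) Two unlikely events.} Given $J$, the run depends on $d_1,\dots,d_n$ only through the contents of the codewords already visited. A newly visited codeword is therefore a target sample with conditional probability at most $n/(|\mathcal C|-1-M)\le2n/|\mathcal C|$. A union bound over $k+1$ steps, together with $s\ge C\ln M$, gives
\begin{equation}\label{eq:abort}
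\Pr[\text{abort}]\le(2Mn/|\mathcal C|)^{k+1}\le2^{-s(k+1)/12}.
\end{equation}

Call the run \emph{accurate} if, at every step,
\begin{equation}\label{eq:acc}
|\ip{Jg}{x}-\ip{g}{v}|\le\theta/2
\end{equation}
for every $g$ that is a key, a detector, or some $u_i$.

Each disclosure is chosen from earlier disclosures and from information independent of $J$. Given the history before a step, $J$ therefore retains its Gaussian law on $\mathcal V^\perp$. The difference in \eqref{eq:acc} is $\ip{Jg^\perp}{x}$, where $g^\perp$ is the projection of $g$ onto $\mathcal V^\perp$. This projection lies in the same block as $g$. The difference is thus a centered Gaussian variable with variance at most $\|g\|^2/m\le3M/m$. By \eqref{eq:regime},
\begin{equation}\label{eq:inacc}
\Pr[\text{not accurate}]\le2(M+1)4^ne^{-m\theta^2/(24M)}\le2^{-sM}.
\end{equation}

For the rest of the proof, assume that $\mathcal G$ holds and that the simulated run is accurate and does not abort.

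\emph{3) Marks cannot be removed.} Fix a step $t$. For an undisclosed key $f$, the vector $v$ has no component on any $\eta_f^r$. For a disclosed key, it has no component on $\eta_f^r$ with $r\ge t$. In particular, $\ip{\eta_f^{M+1}}{v}=0$.

So every detector that remains undisclosed after (b) is orthogonal to $v$. By \eqref{eq:acc}, it contributes nothing to the scores near $x$. The simulated scores, sets, and weights are therefore the true ones near $x$.

Write $v=\sum_fc_ff+v'$, where the sum is over the keys disclosed before this step and $v'$ is a combination of detectors. The coordinates of a detector sum to zero. Hence
\[
c_f=M\sum_{r=0}^{M}\ip{\eta_f^r}{v}.
\]
Call such a key \emph{loud} if $|\ip{g_{f,r}}{v}|>3\theta$ for some $r$, and \emph{quiet} otherwise. If $f$ is loud, then \eqref{eq:acc} gives $\sigma_z\ge1$ for every $z$ in its label. Consequently,
\begin{equation}\label{eq:loud}
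\text{the label of a loud key lies in every }X_\nu.
\end{equation}
If $f$ is quiet, telescoping from $r=M+1$ gives $|\ip{\eta_f^r}{v}|\le3\theta(M+1)$ for all $r$. Then $|c_f|\le12M^{-5}$, and so
\begin{equation}\label{eq:quiet}
\sum_{f\text{ quiet}}|c_f|\le24M^{-2}.
\end{equation}

\emph{4) The simulation is exact.} Near $x$, only touched samples have non-zero scores. By \eqref{eq:unity} and \eqref{eq:h}, the function $h_z$ coincides near $x$ with \eqref{eq:sim}, taken with the true readings. It remains to justify the replacement of readings by zero.

Let $z\notin X_\nu$. By \eqref{eq:loud}, every previously disclosed key whose index contains the sample $z$ is quiet. Thus \eqref{eq:quiet} gives
\[
A|\ip{\xi_{i,z}}{v}|\le24A^2M^{-2}\le24/M.
\]
Moreover, each key $f$ of index $(i,z,X_\nu)$ is quiet or previously undisclosed, so $|\ip{\eta_f^0}{v}|/M\le6\theta$. By \eqref{eq:acc}, the readings $y'_i$ and $y''_i$ differ from $\ip{u_i}{v}$ by at most $25/M$. They are therefore below $1/8$ for $i>j$, and property (L) justifies the replacement. By induction on $t$, the simulated and real runs coincide.

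\emph{5) Progress requires rank.} We show by induction on the steps that each set $X_\nu$ recorded at a step has rank at least the value $j$ of that step. By (c), the induction hypothesis gives the following facts about a previously disclosed key of index $(i,z,X')$. We have $X'\in\mathcal F$ and $z\notin X'$. The rank of $X'$ is at least $i$ if the key is clean, and at least $i-1$ if it is noisy.

Let $j\ge1$, since the case $j=0$ is trivial. If a clean key of block $j$ is loud, the claim follows from \eqref{eq:loud}. Otherwise, let $Z$ be the set of samples $z$ for which some noisy key of index $(j,z,X')$ is loud. By \eqref{eq:loud}, every $z\in Z$ is a $j$-witness of $X_\nu$.

The coefficients $c_f$ in block $j$ sum to $\ip{u_j}{v}>1/16$. Those of the noisy keys of sample $z$ sum to $\ip{\xi_{j,z}}{v}/A$. Using \eqref{eq:quiet}, we obtain
\[
\frac1A\sum_{z\in Z}\ip{\xi_{j,z}}{v}\ge\frac1{16}-\frac{24}{M^2}\ge\frac1{20}.
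\]
By \eqref{eq:sparse} and $\|x_j\|\le1$, block $j$ of $v$ has norm at most $2$. The Cauchy--Schwarz inequality now gives $2\sqrt{|Z|}\ge A/20$, that is, $|Z|\ge a$. This proves the claim.

\emph{6) The output.} By Lemma~\ref{lem:rank}, we have $j<H$ at step $M+1$. Then \eqref{eq:acc} gives $y_H\le1/16+\theta/2<1/2$. By \eqref{eq:nonstat}, the output is not $\epsilon$-stationary. Success on $\mathcal G$ thus requires one of the events in \eqref{eq:abort} and \eqref{eq:inacc}. Since $k+1\le M$, the lemma follows.

\subsection{Proof of Theorem \ref{thm:up}}
For any vector $\hat\mu$, and with $\mu=\nabla\hat L(w)$, Assumption 2 gives
\begin{equation}\label{eq:descent}
\hat L(w-\hat\mu/\rho)\le\hat L(w)-\frac{\|\mu\|^2-\|\hat\mu-\mu\|^2}{2\rho}.
\end{equation}

The first statement is the standard analysis of \cite{GL}. Take $\lceil24T\rceil$ steps, each with $\lceil6B\rceil$ newly uploaded samples. By \eqref{eq:gap} and \eqref{eq:descent}, an iterate chosen uniformly from those at which a step was taken satisfies $\E\|\nabla\hat L\|^2\le\epsilon^2/6+\epsilon^2/6$. Markov's inequality gives success probability at least $2/3$.

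For the second statement, consider Algorithm~\ref{alg}. By \eqref{eq:descent}, every model update lowers $\hat L$ by at least $3\epsilon^2/(8\rho)$. There are thus at most $16T/3$ updates and $O(2^sT)$ evaluations. The gap in \eqref{eq:gap} never grows, so \eqref{eq:descent} with $\hat\mu=\mu$ gives $\|\mu\|^2\le4\rho\tilde\rho W$. Hence $\E_{\Pt}\|\phi\|^2\le V$. In particular, $\min_d\|\phi(d)\|^2\le V$. As $p$ always has full support, the number $\zeta$ in line 4 exists.

We track the divergence $D=\mathrm{KL}(\Pt\,\|\,p)\ge0$, which starts at no more than $s\ln2$. Suppose that line 4 uses $\zeta>0$, with normalizer $N$ and new distribution $p'$. Then $\E_{p'}\|\phi\|^2=2V$, and Jensen's inequality gives $1/N=\E_{p'}e^{\zeta\|\phi\|^2}\ge e^{2\zeta V}$. So $D$ changes by $\zeta\E_{\Pt}\|\phi\|^2+\ln N\le0$.

For line 7 we use $\ln(1+\psi+\psi^2/2)\ge\psi-\psi^2/2$. For $\psi\ge0$ this follows from $\ln(1+\psi)\ge\psi-\psi^2/2$, and for $\psi<0$ from $e^\psi\le1+\psi+\psi^2/2$. The change in $D$ is therefore at most
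\[
\E_p\psi-\E_{\Pt}\psi+\tfrac12(\E_p\psi^2+\E_{\Pt}\psi^2).
\]
At this line $\|\mu-\hat\mu\|>\epsilon/2$, so $\E_\gamma|\ip{\gamma}{\mu-\hat\mu}|\ge3\epsilon/8$. The conditional expectation of the change is thus at most
\[
-\frac{\epsilon}{8V}\cdot\frac{3\epsilon}8+\frac{3V}2\Big(\frac{\epsilon}{8V}\Big)^2=-\frac{3\epsilon^2}{128V}.
\]
Since $D\ge0$, the expected number of executions of line 7 is at most $30sV/\epsilon^2=30s(B+4T)$.

Each such execution and each model update accounts for two uplink bits, and termination takes one more. We stop the protocol when its load reaches three times the resulting bound on the expectation. By Markov's inequality, it has produced an $\epsilon$-stationary model by then with probability at least $2/3$. This completes the proof.

\end{document}
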